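\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{Limits of robust estimation in controlled branching processes:
minimax rates under outlying generations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disparity-based posteriors estimate the offspring law of a controlled branching
process efficiently and resist outlying individuals. We determine how much of
this remains possible when the outliers are control variables or whole
generations. Our framework has finitely many individual fates and offspring laws
with exponential moments, and it includes binomial controls and binary cell
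division. The model has growth rate $\rho>1$, each generation is an outlier with
probability $\alpha\in(0,1/2)$, and the tree is observed until it has $N$
individuals. On the event that this size is reached, the local minimax rate in
probability is $K_N^{-1/2}$. Here, with $a=\log\rho/\log(1/(1-\alpha))$, the
effective sample size $K_N$ is $N$ if $a>1$, $N/\log N$ if $a=1$, and
$N^a(\log N)^{1-a}$ if $a<1$. When $a>1$, the normalized minimax error has a
polynomial tail, whose index we compute, and no efficient estimator keeps the
rate $N^{-1/2}$ uniformly over the contamination. A localized disparity-based
posterior attains the rate and the index without knowledge of $\alpha$ or $\rho$.
\end{abstract}

\section{Introduction}

In a controlled branching process (CBP), a random control selects the
progenitors of each generation, and these then reproduce independently. The
control describes emigration, predation, or the loss of cells from the field of
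a microscope. A statistical model for a CBP thus has two parts, an offspring law
and a control law, and either may be affected by gross errors.

For the offspring law there is a satisfactory theory. Minimum disparity
estimators were studied in \cite{SV} for Galton--Watson processes and in
\cite{GMP17} for CBPs. Building on \cite{HV}, Gonz\'alez, Minuesa, del Puerto and
Vidyashankar \cite{GMPV} showed that the mean and the mode of a disparity-based
posterior, the EDAP and MDAP estimators, are efficient at the model and robust
when each progenitor is an outlier with probability $\alpha$. For the control
parameter, the maximum likelihood estimator is asymptotically normal when scaled
by the square root of the number of individuals \cite[Theorem 3.8]{GMP16}. It is
natural to ask whether the guarantees of \cite{GMPV} extend to gross errors in
the control, and more generally to errors that strike a generation as a whole.

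Other work on branching processes treats trimmed likelihood \cite{Sto},
qualitative robustness with respect to the offspring law \cite{SSZ}, and the
existence of consistent estimators \cite{BHK}. The closest lower bounds that we
know concern untrusted batches of independent data \cite{QV,JO}. In particular,
Ng, Berrett and Yu \cite{NBY} find the minimax rate for a Gaussian mean, up to
logarithmic factors, when the batches have unequal sizes. In these works the
batch sizes are fixed in advance. A generation is a batch whose size is produced
by the preceding batch, so an outlier both corrupts the present data and changes
the amount of future data. This feedback determines our results.

We consider supercritical models in which each individual has one of finitely
many fates, the offspring laws have exponential moments, and a generation is
outlying with probability $\alpha\in(0,1/2)$. The tree is observed until it
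contains $N$ individuals, and errors are counted on the event that this happens.
With $\rho$ the growth rate of the model, we prove the following local minimax
statements.
\begin{enumerate}[label=(\roman*)]
\item The rate $N^{-1/2}$ is attainable if and only if $(1-\alpha)\rho>1$.
Otherwise we find the exact slower rate, including its logarithmic factor.
\item If $(1-\alpha)\rho>1$, the asymptotic minimax probability of an error
larger than $xN^{-1/2}$ is $x^{-\kappa}$, up to powers of $\log x$, for an
explicit finite $\kappa$.
\item No estimator that is efficient at the model keeps the rate $N^{-1/2}$
uniformly over the contamination, however small $\alpha$ is. If
$(1-\alpha)\rho>1$, the loss can be made to grow arbitrarily slowly. Otherwise
efficiency costs nothing in rate.
\end{enumerate}
The lower bounds hold for all estimators. They do not conflict with \cite{GMPV},
where the outliers are individuals, but they delimit any extension of that theory
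to the control.

Several ingredients are borrowed. Making two contaminated laws coincide is a
standard device \cite{CGR}, which we use in the form given in \cite{QV}. Letting
the outliers imitate the competing hypothesis is in the spirit of \cite{Hub}, and
the event that half of the batches are corrupted also enters the lower bound of
\cite{NBY}. Statement (iii) adapts the classical local contamination argument
\cite{Rie}. Our estimator intersects confidence sets as in \cite{Lep,DLLO}.

Section \ref{s:model} sets out the model and the hypotheses. Section
\ref{s:lower} states the lower bounds, and Section \ref{s:upper} constructs
estimators that attain them. Numerical values are given in Section \ref{s:ex},
and Section \ref{s:concl} discusses the scope of the results. All proofs are in
the Supplementary material.

\section{The probability model}\label{s:model}

Let $F$ be a finite set of \emph{fates}, with a distinguished element $0$ that
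stands for emigration. An individual with fate $f$ has a random number of
children, with a fixed law $q_f$ of mean $m_f$. Under the posited model the fates
are independent with law $p(\theta)=\{p_f(\theta)\}_{f\in F}$, $\theta\in\Theta$.
Write $M_k(\theta)$ for the multinomial law of the fate counts of $k$
individuals, and $\rho(\theta)=\sum_f m_fp_f(\theta)$.

A \emph{contamination} is a sequence $H=\{H_k\}_{k\ge1}$, where $H_k$ is an
arbitrary law for the fate counts of $k$ individuals. The initial size $Z_0\ge1$
is fixed. Given the past and $Z_l=k\ge1$, the fate counts $\{Z_l(f)\}_{f\in F}$
of generation $l$ have law
\begin{equation}\label{e:model}
(1-\alpha)M_k(\theta)+\alpha H_k .
\end{equation}
The generation is \emph{clean} or \emph{outlying} according to the component that
is used, and this label is not observed. The fates are allocated to the
individuals at random. The individuals then reproduce independently, and their
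children form generation $l+1$. We denote the resulting law by $P_{\theta,H}$ and
put $\hat p_l=\{Z_l(f)/Z_l\}_{f\in F}$.

Let $\|\cdot\|$ be the maximum norm and $|\cdot|$ the Euclidean norm. We work
under three hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item $\Theta\subset\R^d$ is compact and convex. The $p_f$ are positive and twice
continuously differentiable on a neighbourhood of $\Theta$, and
$\|p(\theta)-p(\theta')\|\ge c_*|\theta-\theta'|$ on $\Theta$ for some $c_*>0$.
\item $m_0=0$, and every $q_f$ has a finite exponential moment.
\item $\theta_0$ is an interior point of $\Theta$, $\rho:=\rho(\theta_0)>1$, and
$0<\alpha<1/2$.
\end{enumerate}
Put $B=\max_f m_f>\rho$, and let $f^*$ be a fate with $m_{f^*}=B$. We write $P_0$
for the uncontaminated law at $\theta_0$, obtained by taking $H_k=M_k(\theta_0)$,
and $\zeta>0$ for its survival probability.

\begin{ex}\label{ex:1}
(a) \emph{Binomial control.} Let $F=\{0,1\}$ and $p_1(\theta)=\theta$, with
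$\Theta\subset(0,1)$, and let $q_1$ be an offspring law with mean $m$. Then
$Z_{l+1}=\sum_{j=1}^{\phi_l(Z_l)}X_{lj}$ is a CBP in the sense of \cite{GMPV}.
Its control $\phi_l(k)$ has law $(1-\alpha)\mathrm{Bin}(k,\theta)+\alpha H_k$,
with $H_k$ arbitrary on $\{0,\dots,k\}$. Here $\rho=m\theta_0$ and $B=m$.

(b) \emph{Cell kinetics.} In the oligodendrocyte model of \cite{GMPV}, a
precursor cell emigrates, dies, differentiates or divides in two. Take these as
the fates and let $Z_l$ count precursor cells. Then $B=2$, and $\theta$ may
contain offspring parameters, the control parameter, or both.
\end{ex}

Let $Y_l=Z_0+\dots+Z_l$, $\nu=\inf\{l:Y_l\ge N\}$ and $S_N=\{\nu<\infty\}$. Note
that $\nu<N$ on $S_N$. The sample consists of the fates and offspring of all
individuals of generations $0,\dots,\nu$. For an estimator $T$ based on this
sample, define
\[
R_N(T,x)=\sup_{\theta\in U_N}\ \sup_H\
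P_{\theta,H}\big[S_N,\ K_N^{1/2}|T-\theta|>x\big],
\]
where $U_N=\{\theta\in\Theta:|\theta-\theta_0|\le(\log N)^{-2}\}$ and
\[
a=\frac{\log\rho}{\log(1/(1-\alpha))},\qquad
K_N=\begin{cases}N,&a>1,\\ N/\log N,&a=1,\\ N^a(\log N)^{1-a},&a<1.\end{cases}
\]
Thus $a>1$ means $(1-\alpha)\rho>1$. We intersect with $S_N$ rather than
condition on it, because outliers can make $S_N$ very unlikely. As in the
asymptotic breakdown point of \cite{GMPV}, the supremum over $H$ is taken before
the sample size grows.

To define the tail index, put for $s\ge0$
\[
u_s=\max\Big\{\sqrt{\tfrac{1-\alpha}{\alpha}},\ (B/\rho)^s\Big\},\qquad
\Psi(s)=\rho^s\Big(\alpha u_s+\frac{1-\alpha}{u_s}\Big).
\]
The map $u\mapsto\alpha u+(1-\alpha)/u$ increases for $u^2\ge(1-\alpha)/\alpha$.
Hence $\Psi$ increases strictly and continuously from
$2\sqrt{\alpha(1-\alpha)}<1$ to infinity. Let $\kappa>0$ be the solution of
\begin{equation}\label{e:kappa}
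\Psi(\kappa/2)=1 .
\end{equation}

\begin{remark}\label{r:kappa}
The index has two phases. Let
$\kappa_0=\log\{1/(4\alpha(1-\alpha))\}/\log\rho$. If
$(B/\rho)^{\kappa_0}\le(1-\alpha)/\alpha$, then $\kappa=\kappa_0$. Otherwise
$\kappa<\kappa_0$, and $\kappa$ is the positive root of
$\alpha B^{\kappa/2}+(1-\alpha)(\rho^2/B)^{\kappa/2}=1$.
\end{remark}

\section{Lower bounds}\label{s:lower}

The infima in this section run over all estimators, including those that use
$\alpha$, $\theta_0$ and the laws $q_f$. The proofs are in Section \ref{p:lower}.
Our first result concerns the rate.

\begin{thm}\label{t:rate}
Under (H1)--(H3), there is $x_0>0$ such that
$\liminf_{N\to\infty}\inf_T R_N(T,x_0)>0$.
\end{thm}

For $a\le1$, the contamination in the proof consists mostly of bottlenecks, which
cut the population to order $\log N$. This is just enough to avoid extinction,
and $N$ individuals then accumulate while every generation has size $O(K_N)$. The
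rest of the contamination hides a change of order $K_N^{-1/2}$ in the parameter.

When $a>1$ the usual rate survives, but Gaussian tails do not.

\begin{thm}\label{t:tail}
Under (H1)--(H3), if $a>1$, there is $c>0$ such that for every $x\ge2$,
\[
\liminf_{N\to\infty}\ \inf_T R_N(T,x)\ge \frac{c\,x^{-\kappa}}{\log x}.
\]
\end{thm}

In the first phase of Remark \ref{r:kappa}, all outliers in the construction
imitate a competing parameter. In the second, some of them are surges, in which
every individual has fate $f^*$. A surge is easy to recognize, but it reduces the
number of generations needed to reach size $N$.

We now turn to efficiency. Let $\bar p_N=Y_\nu^{-1}\sum_{l\le\nu}Z_l\hat p_l$ be
the pooled frequencies and $\dot p$ the Jacobian of $p$ at $\theta_0$. Put
\[
\mathcal I=\dot p^{\top}\mathrm{diag}(p(\theta_0))^{-1}\dot p,\qquad
\Lambda=\mathcal I^{-1}\dot p^{\top}\mathrm{diag}(p(\theta_0))^{-1}.
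\]
The Fisher information $\mathcal I$ is invertible by (H1). A sequence $T_N$ is
\emph{efficient at} $\theta_0$ if it has the usual expansion of the maximum
likelihood estimator, that is,
\begin{equation}\label{e:eff}
T_N=\theta_0+\Lambda(\bar p_N-p(\theta_0))+o_{P_0}(N^{-1/2})\quad\text{on }S_N .
\end{equation}

\begin{thm}\label{t:eff}
Under (H1)--(H3), if $T_N$ is efficient at $\theta_0$, then for every $x>0$,
\[
\liminf_{N\to\infty}\ \sup_H
P_{\theta_0,H}\big[S_N,\ N^{1/2}|T_N-\theta_0|>x\big]\ge\zeta .
\]
\end{thm}

\section{Bayesian estimators attaining the bounds}\label{s:upper}

The proofs for this section are in Section \ref{p:upper}. Consider a disparity
\[
D(q,\theta)=\sum_f G\Big(\frac{q(f)}{p_f(\theta)}-1\Big)p_f(\theta),
\]
where $q$ is a law on $F$, and a prior density $\pi$. We assume:
\begin{enumerate}[label=(H\arabic*),start=4]
\item $G$ is continuous and strictly convex on $[-1,\infty)$, with $G(0)=G'(0)=0$
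and $G''(0)=1$. The density $\pi$ is continuous and positive on $\Theta$.
\end{enumerate}
This covers the Kullback--Leibler, Hellinger and negative exponential
disparities. Applied to the fates, the construction of \cite{GMPV} gives the
$D$-posterior density
\begin{equation}\label{e:post}
\pi_D(\theta)\propto e^{-Y_\nu D(\bar p_N,\theta)}\pi(\theta).
\end{equation}
Its mean and mode are the EDAP and MDAP estimators. A fixed contamination makes
both inconsistent, because the last few generations dominate $\bar p_N$.

\begin{prop}\label{t:pooled}
Assume (H1)--(H4). Let $\theta'\in\Theta$ satisfy $\rho(\theta')>1$, and take
$H_k=M_k(\theta')$. If $T_N$ is the mean or a mode of \eqref{e:post}, then
$\liminf_N P_{\theta_0,H}[S_N,\ |T_N-\theta'|\le\epsilon]>0$ for every
$\epsilon>0$.
\end{prop}

We therefore localize the posterior around a pilot estimator $\tilde\theta_N$.
Put $\delta=1/\log N$, and let $j_0$ be the least integer with
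$4^{j_0}\ge(\log N)^4$. A generation is a \emph{record} if its size is at least
$4^{j_0}$ and exceeds all earlier sizes. Medians are taken coordinatewise.
\begin{enumerate}[label=\arabic*.]
\item Let $\mu$ be the median of $\hat p_l$ over the records $l\le\nu$.
\emph{Retain} those of them for which $\|\hat p_l-\mu\|\le2\delta$.
\item For each $j\ge j_0$ for which some retained record has size at least $4^j$,
let $\mu_j$ be the median of $\hat p_l$ over all such records, and put
\[
\Theta_j=\{\theta\in\Theta:\|p(\theta)-\mu_i\|\le2^{-i}\text{ for }j_0\le i\le j\}.
\]
\item Let $\tilde\theta_N$ be a point of the last non-empty $\Theta_j$, or any
point of $\Theta$ if there is none.
\end{enumerate}
This procedure does not involve $\alpha$, $\theta_0$ or the laws $q_f$.

\begin{thm}\label{t:upper}
Under (H1)--(H3), for every value of $a$ there is $C<\infty$ such that for every
$x\ge2$,
\begin{equation}\label{e:upper}
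\limsup_{N\to\infty}R_N(\tilde\theta_N,x)\le C\,x^{-\kappa}(\log x)^{\kappa/2}.
\end{equation}
\end{thm}

By Theorems \ref{t:rate} and \ref{t:upper}, the local minimax rate in probability
is $K_N^{-1/2}$ in all three regimes. For $\lambda>0$, let $T_N^\lambda$ be the
mean or a mode of \eqref{e:post} conditioned on the ball
$|\theta-\tilde\theta_N|\le\lambda N^{-1/2}$.

\begin{thm}\label{t:local}
Under (H1)--(H4):
\begin{enumerate}[label=(\roman*)]
\item For fixed $\lambda$, $T_N^\lambda$ satisfies \eqref{e:upper}, with $C$
depending on $\lambda$.
\item If $\lambda_N\to\infty$, then $T_N^{\lambda_N}$ is efficient at $\theta_0$
and lies within $\lambda_NN^{-1/2}$ of $\tilde\theta_N$.
\item If $a\le1$ and $\lambda_N=(\log N)^{1/2}$, then $T_N^{\lambda_N}$ is
efficient at $\theta_0$ and satisfies \eqref{e:upper}.
\end{enumerate}
\end{thm}

For $a>1$, part (ii) shows that the loss in Theorem \ref{t:eff} can be made to
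grow as slowly as desired. In this regime the tail bounds also locate the
critical moment.

\begin{cor}\label{t:mom}
Assume (H1)--(H3) and $a>1$. For $t>0$, the asymptotic minimax risk
\[
\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \inf_T\ \sup_{\theta\in U_N,\,H}
E_{\theta,H}\big[\min\{L,N^{1/2}|T-\theta|\}^{t};\,S_N\big]
\]
is finite if $t<\kappa$ and infinite if $t>\kappa$.
\end{cor}

\section{Examples}\label{s:ex}

\subsection{A slowly growing population}
The process simulated in \cite{GMPV} has mean growth rate $1.09$, outliers
included, and contamination level $0.15$. Take the same values $\rho=1.09$ and
$\alpha=0.15$ in Example \ref{ex:1}(a), where the outliers are in the control.
Then $a\approx0.53$, and the minimax error for the control parameter is roughly
$N^{-0.265}$. The rate $N^{-1/2}$ is lost as soon as
$\alpha\ge1-1/1.09\approx0.083$.

\subsection{A rapidly growing population}
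If $\rho=1.5$, the rate is $N^{-1/2}$ for $\alpha<1/3$. The following values of
$\kappa$ solve \eqref{e:kappa}.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
$\alpha$&0.05&0.10&0.15&0.25\\ \hline
Dividing cells, $B=2$&4.10&2.52&1.66&0.71\\
Binomial control, $m=10$, $\theta_0=0.15$&2.46&1.76&1.31&0.68\\ \hline
\end{tabular}
\end{center}
The first row lies in the first phase of Remark \ref{r:kappa}, and the second row
in the second phase. For the dividing cells, the normalized minimax squared error
of Corollary \ref{t:mom} is infinite once $\alpha$ exceeds
$(3-\sqrt5)/6\approx0.127$.

\section{Concluding remark}\label{s:concl}

Against outlying generations, the attainable robustness depends on the growth of
the population. Slow growth allows bottlenecks to keep every generation small,
which lowers the rate. Fast growth puts most of the sample into a few
generations, which makes the tails heavy. Our results are local, concern sampling
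until a given size, and use least favourable contaminations that depend on $N$.
They do not cover unbounded controls, such as the Poisson control. We have not
determined the power of $\log x$ in the minimax tail, nor the case $t=\kappa$ of
Corollary \ref{t:mom}.

\section{Supplementary material}

Throughout, $N$ is large and $\rho_1=(1+\rho)/2$. The positive constants $c$ and
$C$ may change from line to line. Unless stated otherwise, they depend only on
the model, $Z_0$, $\theta_0$ and $\alpha$.

We use three standard estimates. By (H1) and Pinsker's inequality,
\begin{equation}\label{e:tv}
KL(M_k(\theta),M_k(\theta'))\le Ck|\theta-\theta'|^2,\qquad
d_{TV}(M_k(\theta),M_k(\theta'))\le C\sqrt k\,|\theta-\theta'|.
\end{equation}
By (H2) and Bernstein's inequality, given the past and the fates of generation
$l$, if $Z_l\le k$ and $0<\epsilon\le1$, then
\begin{equation}\label{e:bern}
P\Big[\big|Z_{l+1}-\textstyle\sum_fm_fZ_l(f)\big|>\epsilon k\Big]
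\le2e^{-c\epsilon^2k}.
\end{equation}
By the inequalities of Chebyshev and Hoeffding, under $M_k(\theta)$,
\begin{equation}\label{e:hoef}
P\big[\|\hat p_l-p(\theta)\|>\epsilon\big]
\le\min\{(k\epsilon^2)^{-1},\,Ce^{-2k\epsilon^2}\}.
\end{equation}
Under $P_0$, the sizes form a supercritical Galton--Watson process with finite
variance. Hence $Z_l\rho^{-l}$ has a finite positive limit a.s.\ on survival
\cite[Chapter I]{AN}. The events $S_N$ decrease to the survival event.

\subsection{Proof of the lower bounds}\label{p:lower}

We use Le Cam's two-point argument in the following form. Let $\theta'\in U_N$
satisfy $|\theta'-\theta_0|>2xK_N^{-1/2}$. Suppose that $P_{\theta_0,H}$ and
$P_{\theta',H'}$ can be coupled so that, with probability at least $\varpi$, the
event $S_N$ occurs and the two samples coincide. On that event any estimator errs
by more than $xK_N^{-1/2}$ for one of the two parameters, so
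\begin{equation}\label{e:lecam}
\inf_TR_N(T,x)\ge\varpi/2 .
\end{equation}
We abbreviate $M_k=M_k(\theta_0)$ and $M_k'=M_k(\theta')$.

\begin{proof}[Proof of Theorem \ref{t:rate}]
For $a>1$ the statement follows from Theorem \ref{t:tail}, which is proved
independently below. Let $a\le1$, and put $b=\lceil A\log N\rceil$ and $K=A'K_N$.
The large constant $A$ will be chosen first and $A'$ last.

\emph{Construction.} Choose $\theta'$ with
$|\theta'-\theta_0|=r=\eta K^{-1/2}$. By \eqref{e:tv}, we can fix
$\eta\in(0,1)$, independently of $A$ and $A'$, so that
$v_k:=d_{TV}(M_k,M_k')\le\alpha\sqrt{k/K}$. For $b\le k<K$, put
$\beta_k=(1-\alpha)(1+v_k)<1$. Let $M_k^-$ be the point mass that gives fate
$f^*$ to $b$ individuals and fate $0$ to the others. Define
\[
Q_k=(1-\alpha)\max(M_k,M_k')+(1-\beta_k)M_k^-,
\]
where the maximum is pointwise. This is a probability law, and it dominates both
$(1-\alpha)M_k$ and $(1-\alpha)M_k'$. Hence there are $H_k$ and $H_k'$ for which
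\eqref{e:model} equals $Q_k$ under both parameters. For $k\notin[b,K)$ take
$H_k=M_k$ and $H_k'=M_k'$.

Let $\sigma$ be the first generation of size at least $b$. Under $\theta_0$, the
event $\{\sigma\le b,\ Z_\sigma\le2Bb\}$ has probability tending to $\zeta$. By
\eqref{e:tv}, the generations before $\min(\sigma,b)$ can be coupled with failure
probability at most $Cb^{3/2}r=o(1)$. From $\sigma$ on, the two processes can be
kept identical while the size stays in $[b,K)$.

It now suffices to prove the following claim: from any initial size in $[b,2Bb]$,
with probability at least $1/2$, the generations before the first exit from
$[b,K)$ contain at least $N$ individuals. Then \eqref{e:lecam} applies with
$\varpi=\zeta/2-o(1)$ and $x_0=\eta/(3\sqrt{A'})$.

\emph{Growth between bottlenecks.} Restart time at $0$, and let $\tau$ be the
exit time from $[b,K)$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on
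$[0,1]$. A generation $l<\tau$ of size $k$ is a \emph{bottleneck}, with law
$M_k^-$, if $\xi_l>\beta_k$. Otherwise it is \emph{ordinary}, with law
$\max(M_k,M_k')/(1+v_k)\le M_k+M_k'$.

Let $E$ be the event that, for all $l<\min(\tau,N)$,
\[
Z_{l+1}\in[b,2Bb]\ \text{ if $l$ is a bottleneck},\qquad
|Z_{l+1}-\rho Z_l|\le A_1\sqrt{Z_l\log N}\ \text{ if $l$ is ordinary}.
\]
The first condition fails at a given step with probability at most $2e^{-cb}$,
because $B>1$. For the second, apply \eqref{e:bern} and \eqref{e:hoef} with
$\epsilon$ a large multiple of $\sqrt{(\log N)/k}$, and note that
$|\rho(\theta')-\rho|k\le C\sqrt k$ for $k<K$. We can thus fix $A_1$ so that
$P[E^c]=O(1/N)$ for every sufficiently large $A$. Fix such an $A$ with
$A_1/\sqrt A\le(\rho-1)/2$.

Let $e_l$ be the number of consecutive ordinary generations immediately before
$l$. On $E$, an ordinary generation multiplies the size by at least $\rho_1$, so
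$Z_l\ge b\rho_1^{e_l}$. Its growth factor therefore differs from $\rho$ by at
most $\frac12(\rho-1)\rho_1^{-e_l/2}$. These errors are summable along a run, and
so on $E$,
\begin{equation}\label{e:age}
c_1b\rho^{e_l}\le Z_l\le C_1b\rho^{e_l},\qquad l\le\min(\tau,N),
\end{equation}
with $c_1$ and $C_1$ independent of $A'$.

\emph{The exit time.} Let $n\le N$ and $j=\lceil\log_\rho(K/(C_1b))\rceil$. On
$E\cap\{\tau\le n\}$ we have $Z_\tau\ge K$, so $e_\tau\ge j$. For $0\le i<j$,
generation $\tau-1-i$ is then ordinary and has size below $K\rho_1^{-i}$. Hence
$\xi_{\tau-1-i}\le(1-\alpha)(1+\rho_1^{-i/2})$. Summing over the possible values
of $\tau$, and using $1-\alpha=\rho^{-1/a}$, we obtain
\begin{equation}\label{e:exit}
P[E,\ \tau\le n]\le n(1-\alpha)^j\prod_{i\ge0}(1+\rho_1^{-i/2})
\le Cn(b/K)^{1/a}.
\end{equation}

If $a<1$, take $n=\lceil N/b\rceil$. Then $\sum_{l<n}Z_l\ge N$ on $\{\tau>n\}$.
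The right side of \eqref{e:exit} is at most $C(A')^{-1/a}$, and the claim follows
for large $A'$.

If $a=1$, let $e_l'$ be the number of consecutive indices $i$ immediately before
$l$ with $\xi_i\le1-\alpha=1/\rho$. Then $e_l'\le e_l$ for $l\le\tau$. Put
$J=\lfloor\frac14\log_\rho n\rfloor$. For $l\ge J$, the variables
$\rho^{\min(e_l',J)}$ are $J$-dependent and bounded by $n^{1/4}$. Their mean is
at least $\sum_{i<J}\rho^i\alpha(1-\alpha)^i=\alpha J$. By Chebyshev's
inequality, $\sum_{l<n}\rho^{e_l'}\ge cn\log n$ with probability tending to one.

Take $n=\lceil A_2N/(b\log N)\rceil$ with $A_2$ large. By \eqref{e:age},
$\sum_{l<n}Z_l\ge N$ on $E\cap\{\tau>n\}$, apart from an event of probability
$o(1)$. The right side of \eqref{e:exit} is at most $CA_2/A'$, and the claim
again follows for large $A'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tail}]
Put $s=\kappa/2$, $u=u_s$ and $w=(1-\alpha)/u^2\le\alpha$, and define
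\[
\pi_1=\sqrt{(1-\alpha)w}\,\rho^s,\qquad \pi_3=(\alpha-w)B^s .
\]
Either $w=\alpha$ or $B^s=u\rho^s$. In both cases $2\pi_1+\pi_3=\Psi(s)=1$.

Fix $x\ge2$. Choose $\theta'$ with $|\theta'-\theta_0|=r=3xN^{-1/2}$, and put
$k_0=\lceil\eta/r^2\rceil$, where $\eta\in(0,1)$ is a small constant. For $k<k_0$
take $H_k=M_k$ and $H_k'=M_k'$. For $k\ge k_0$, choose the contaminations so that
the two laws \eqref{e:model} are
\begin{equation}\label{e:three}
(1-\alpha)M_k+wM_k'+(\alpha-w)M_k^+\quad\text{and}\quad
wM_k+(1-\alpha)M_k'+(\alpha-w)M_k^+,
\end{equation}
where $M_k^+$ gives fate $f^*$ to all individuals.

Let $\sigma$ be the first generation of size at least $k_0$. Under $P_0$, a.s.\
on survival, $\sum_{l<\sigma}\sqrt{Z_l}\le C_2\sqrt{k_0}$ for all large $k_0$,
where $C_2=2/(1-\rho^{-1/2})$. Couple the two processes maximally, one generation
at a time. By \eqref{e:tv}, the probability that they first differ at a
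generation $l<\sigma$ with $\sum_{i\le l}\sqrt{Z_i}\le C_2\sqrt{k_0}$ is at most
$CC_2r\sqrt{k_0}$. Fix $\eta$, independently of $x$, so that this is at most
$\zeta/4$. Then, with probability at least $\zeta/2$, we have $\sigma<\infty$ and
the generations before $\sigma$ coincide.

Label the following generations $1$, $2$ or $3$ according to the term of
\eqref{e:three} that is used. For an integer $n\ge1$ put
\[
i=\lceil\pi_1n\rceil,\qquad i'=\lceil\pi_3n\rceil,\qquad j=2i+i',\qquad
\Gamma=\rho^{2i}B^{i'} .
\]
Take the least $n$ for which $\Gamma\ge18x^2/\eta$. Then $\Gamma\le Cx^2$ and
$n\le C\log x$. Consider the words of length $j$ with $i$ labels $1$, $i$ labels
$2$ and $i'$ labels $3$. Each has the same probability under the two hypotheses.
Their total probability is
\[
\frac{j!}{i!\,i!\,i'!}\{(1-\alpha)w\}^i(\alpha-w)^{i'}
=\Gamma^{-s}\frac{j!}{i!\,i!\,i'!}\pi_1^{2i}\pi_3^{i'}
\ge\frac{c\,\Gamma^{-s}}{n}\ge\frac{c\,x^{-\kappa}}{\log x},
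\]
with $0^0=1$. The first inequality is Stirling's formula, since $(i,i,i')$ is at
bounded distance from $j(\pi_1,\pi_1,\pi_3)$.

Given a common word of this kind, the two processes can be run identically while
the size is at least $k_0$. Since $j$ is fixed and $k_0\to\infty$, it follows
from \eqref{e:bern} and \eqref{e:hoef} that, with conditional probability
$1-o(1)$, the sizes increase and $Z_{\sigma+j}\ge\Gamma k_0/2\ge N$. In that case
$\nu\le\sigma+j$. Generation $\sigma+j$ can itself be coupled with probability at
least $2w+(\alpha-w)\ge\alpha$. Thus \eqref{e:lecam} applies with
$\varpi=cx^{-\kappa}/\log x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eff}]
Fix $h\in\R^d$. Put $\theta'=\theta_0+hN^{-1/2}$, $H_k=M_k'$ and
$P_N=P_{\theta_0,H}$. Adjoin the labels to the sample, and on $S_N^c$ let the
sample be the whole finite tree. Since $\sum_{l<\nu}Z_l<N$,
\begin{equation}\label{e:wald}
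E_N\sum_{l\le\nu}Z_l=Z_0+E_N\sum_{l<\nu}Z_{l+1}\le Z_0+BN .
\end{equation}
By the chain rule and \eqref{e:tv}, the laws of the sample satisfy
$KL(P_N,P_0)\le C|h|^2$. Therefore events of the sample whose $P_0$-probability
tends to zero also have $P_N$-probability tending to zero. This contiguity has
three consequences.

First, \eqref{e:eff} holds under $P_N$. Second,
$\liminf_NP_N[S_N]\ge\zeta$. Indeed, if $n=n(N)\to\infty$ slowly enough, then
$P_N[Z_n>0]\to\zeta$, while $P_0[Z_n>0,\ S_N^c]\to0$.

Third, fix $j\ge1$, and let $\sigma$ be the first generation of size at least
$\epsilon N$. If $\epsilon=\epsilon(j)$ is small, then under $P_0$, a.s.\ on
survival and for all large $N$,
\[
\sigma+j\le\nu,\qquad Z_{\sigma+i}\ge\epsilon N\quad(0\le i<j),\qquad
Y_\nu\le2\rho N .
\]
These relations therefore hold on $S_N$ outside an event of $P_N$-probability
$o(1)$. The probability that $\sigma<\infty$ and that generations
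$\sigma,\dots,\sigma+j-1$ are all clean is at most $(1-\alpha)^j$. Let $Y'$ be
the total size of the observed outlying generations. We conclude that
\[
\liminf_NP_N\big[S_N,\ Y'/Y_\nu\ge\epsilon/(2\rho)\big]\ge\zeta-(1-\alpha)^j .
\]

Write $Y_\nu(\bar p_N-p(\theta_0))=Y'(p(\theta')-p(\theta_0))+V$. Here $V$ is a
stopped sum of centred multinomial vectors, so $E_N|V|^2\le Z_0+BN$ by
\eqref{e:wald}. Since $\Lambda\dot p$ is the identity matrix,
\[
N^{1/2}|\Lambda(\bar p_N-p(\theta_0))|\ge(Y'/Y_\nu)|h|-CN^{-1/2}|V|-o(1).
\]
The bound on $V$ does not depend on $h$. The theorem follows on letting first
$N$, then $|h|$, and finally $j$ tend to infinity.
\end{proof}

\subsection{Proof of the properties of the estimators}\label{p:upper}

By (H4), $G(z)/z^2$ is bounded above and away from zero on bounded subsets of
$[-1,\infty)\setminus\{0\}$. Hence, with constants that also depend on $G$,
\begin{equation}\label{e:quad}
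c\|q-p(\theta)\|^2\le D(q,\theta)\le C\|q-p(\theta)\|^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{t:pooled}]
Here constants may depend on $\theta'$. Fix
$1<\rho_-<\min(\rho,\rho(\theta'))$. Let $\theta_l$ be $\theta_0$ or $\theta'$
according to the label of generation $l$. Let $E$ be the event that the process
survives, that $Z_{l+1}\ge\rho_-Z_l$ for all large $l$, and that
$\hat p_l-p(\theta_l)\to0$. Large sizes are reached with positive probability.
Applying \eqref{e:bern} and \eqref{e:hoef} from such a size on, with
$\epsilon=k^{-1/4}$, gives $P[E]>0$.

Let $\epsilon$ be small, choose $j$ with $\rho_-^j\epsilon\ge1$, and let $\sigma$
be the first generation of size at least $\epsilon N$. On $E$, for large $N$, we
have $Y_{\sigma-1}\le C\epsilon N$ and $\sigma\le\nu\le\sigma+j$. The probability
that $E$ occurs and that generations $\sigma,\dots,\sigma+j$ are all outlying
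tends to $\alpha^{j+1}P[E]$. To see this, approximate $E$ by an event that
depends on finitely many generations.

On this intersection, $\|\bar p_N-p(\theta')\|\le C\epsilon$ for large $N$. By
\eqref{e:quad} and (H1), there are $C'$ and $C''$ such that
$D(\bar p_N,\theta)\le C'\epsilon^2$ if $|\theta-\theta'|\le\epsilon$, and
$D(\bar p_N,\theta)\ge2C'\epsilon^2$ if $|\theta-\theta'|\ge C''\epsilon$. The
mean and the modes of \eqref{e:post} are therefore within $C''\epsilon+o(1)$ of
$\theta'$. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

The proof of Theorem \ref{t:upper} rests on two lemmas. The first shows that a
large generation is observed, and the second that this suffices for accuracy. Put
$Z^*=\max_{l\le\nu}Z_l$. All estimates below are uniform in $\theta\in U_N$ and
$H$, and we write $P=P_{\theta,H}$.

\begin{lem}\label{l:big}
For each fixed $y\ge1$, $P[S_N,\ Z^*<K_N/y]\le Ce^{-cy}+o(1)$.
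\end{lem}

\begin{proof}
Put $K=K_N/y$ and $\tau=\min(N,\inf\{l:Z_l\ge K\})$. On the event in question,
$\sum_{l<\tau}Z_l\ge N$. For a convex function $g\ge0$, Jensen's inequality
applied to the clean component gives
\[
E[g(Z_{l+1})\mid Z_l=k]\ge(1-\alpha)g(\rho(\theta)k).
\]
Recall that $\rho(\theta)=\rho+O((\log N)^{-2})$. We choose $g$, $b$ and $\omega$
as follows.
\begin{itemize}
\item If $a>1$, take $g(z)=z$ and $b=\omega=1$.
\item If $a=1$, take $g(z)=z\log^+z$ and $b=\omega=1$.
\item If $a<1$, let $t$ solve $(1-\alpha)\rho(\theta)^t=1$, so that
$t=1/a+O((\log N)^{-2})>1$. Take $b=c_0\log N$, $\omega=b^{t-1}$ and
$g(z)=(z^t-\omega z)_+$. Here $c_0$ is so small that
$(1-\alpha)p_0(\theta)^b\ge N^{-1/2}$.
\end{itemize}
In each case,
\begin{equation}\label{e:drift}
E[g(Z_{l+1})\mid Z_l=k]\ge g(k)+c\,\omega k\,I_{\{k\ge b\}},\qquad k<K .
\end{equation}
For $k<b$ this holds because $g(k)=0$. For $k\ge b$, the difference
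$(1-\alpha)g(\rho(\theta)k)-g(k)$ equals, in the three cases respectively,
\[
\{(1-\alpha)\rho(\theta)-1\}k,\qquad \{\log\rho+O(1/\log N)\}k,\qquad
\{1-(1-\alpha)\rho(\theta)\}\omega k .
\]

Let $\Sigma=\sum_{l<\tau}Z_lI_{\{Z_l\ge b\}}$, and start from any size below $K$.
The function $g$ is non-decreasing and of polynomial growth. By \eqref{e:bern}
and the Cauchy--Schwarz inequality,
\[
Eg(Z_\tau)\le g((B+1)K)+NK^Ce^{-cK}\le g((B+1)K)+1 .
\]
Optional stopping in \eqref{e:drift} now bounds $E\Sigma$ by $CK$, $CK\log K$ and
$CK^tb^{1-t}$ in the three cases. By the definition of $K_N$, each bound is at
most $C_3N/y$.

Every term of $\Sigma$ is less than $N/y$. Markov's inequality and the strong
Markov property give $P[\Sigma\ge n(2C_3+1)N/y]\le2^{-n}$ for all integers
$n\ge0$. Hence $P[\Sigma\ge N/2]\le Ce^{-cy}$.

It remains to consider the generations with $1\le Z_l<b$, which exist only if
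$a<1$. Each is followed by extinction with conditional probability at least
$N^{-1/2}$, so their expected number is at most $N^{1/2}$. The probability that
they contain $N/2$ individuals or more is at most $2bN^{-1/2}=o(1)$.
\end{proof}

\begin{lem}\label{l:med}
For fixed $x,y\ge1$,
\[
P\big[S_N,\ Z^*\ge K_N/y,\ K_N^{1/2}|\tilde\theta_N-\theta|>x\big]
\le C(y/x^2)^{\kappa/2}+o(1).
\]
\end{lem}

\begin{proof}
Put $K=K_N/y$, $s=\kappa/2$ and $u=u_s>1$. Run the process for $N$ generations,
regardless of $\nu$, and let $z_1<z_2<\cdots$ be the sizes of its records. Let
$\Omega_N$ be the event on which:
\begin{enumerate}[label=(\alph*)]
\item $|Z_{l+1}-\sum_fm_fZ_l(f)|\le\delta\max(Z_l,4^{j_0})$ for all $l<N$;
\item $\|\hat p_l-p(\theta)\|\le\delta$ for every clean record $l<N$;
\item for every $i\ge\sqrt{\log N}$ for which there are $i$ records, more than
half of the first $i$ are clean.
\end{enumerate}
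By \eqref{e:bern} and \eqref{e:hoef}, (a) or (b) fails with probability at most
$CNe^{-c(\log N)^2}$. Whether a generation is a record is known before its label
is drawn. The labels of successive records can thus be read from one i.i.d.\
sequence, and (c) fails with probability $o(1)$ because $\alpha<1/2$. It suffices
to work on $E=\Omega_N\cap S_N\cap\{Z^*\ge K\}$.

\emph{Growth of the records.} Call a record \emph{near} if
$\|\hat p_l-p(\theta)\|\le3\delta$, and \emph{far} otherwise. By (b), clean
records are near. By (a), the generation after a near record is the next record,
and
\begin{equation}\label{e:near}
\rho_1z_i\le z_{i+1}\le\rho(1+C\delta)z_i\qquad\text{if record $i$ is near.}
\end{equation}
The generation just before record $i+1$ has size at most $z_i$, so in all cases
\begin{equation}\label{e:far}
z_{i+1}\le B(1+\delta)z_i .
\end{equation}
Similarly, for $j\ge j_0$, the first record of size at least $4^j$ has size at
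most $2B4^j$.

Let $n$ be the number of observed records. On $E$ we have
$K\le z_n\le(2B)^n4^{j_0}$, and so $n\ge c\log N$. By (c), the clean records form
a strict majority, which gives $\|\mu-p(\theta)\|\le\delta$. Consequently every
observed clean record is retained, and every retained record is near. Moreover
$\rho_1^{n/2-1}\le z_n\le2BN$, so $n\le C\log N$ and $(1+C\delta)^n$ is bounded.

\emph{A supermartingale.} Fix $j\ge j_0$ with $4^j\le K$, and let $i_j$ be the
index of the first record of size at least $4^j$. Call a record \emph{good} if it
is clean and $\|\hat p_l-p(\theta)\|\le2^{-j}$. For $i\ge i_j$, put
$d_i=1+u^24^j/z_i$ and
\[
X_i=\begin{cases}
\rho^su^{-1}/d_i&\text{if record $i$ is good,}\\
\rho^su/d_i&\text{if it is clean but not good,}\\
\rho^su&\text{if it is outlying and near,}\\
B^s&\text{if it is outlying and far.}
\end{cases}
\]
By \eqref{e:hoef}, a clean record fails to be good with conditional probability
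at most $4^j/z_i$. Since $B^s\le u\rho^s$, the conditional mean of $X_i$ given
the past is at most
\[
(1-\alpha)\rho^s\,\frac{u^{-1}+u4^j/z_i}{d_i}+\alpha u\rho^s=\Psi(s)=1 .
\]
The partial products of the $X_i$, held constant after the last record, therefore
form a non-negative supermartingale that starts at one.

Say that level $j$ \emph{succeeds} if there are retained records of size at least
$4^j$ and a strict majority of them are good. In that case
$\|\mu_j-p(\theta)\|\le2^{-j}$. Suppose that $E$ occurs and level $j$ does not
succeed. We bound $\prod_{i=i_j}^nX_i$ from below in three parts.
\begin{itemize}
\item Among the records $i_j,\dots,n$, those that are near but not good are at
least as many as the good ones. The powers of $u$ thus multiply to at least one.
\item By \eqref{e:near} and \eqref{e:far}, the powers of $\rho$ and $B$ multiply
to at least $c(z_n/z_{i_j})^s\ge c(K/4^j)^s$.
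\item By \eqref{e:near}, the sizes of the clean records grow geometrically, and
they are at least $4^j$. The product of their $d_i$ is thus at most $C$.
\end{itemize}
Hence $\prod_{i=i_j}^nX_i\ge c(K/4^j)^s$. The maximal inequality for non-negative
supermartingales gives
\begin{equation}\label{e:ville}
P[E,\ \text{level $j$ does not succeed}]\le C(4^j/K)^s .
\end{equation}

\emph{Conclusion.} Let $j_1$ be the least integer with
$2^{1-j_1}\le c_*xK_N^{-1/2}$. Then $j_1\ge j_0$ for large $N$, and
$4^{j_1}/K\le Cy/x^2$. If $4^{j_1}>K$, the bound of the lemma is trivial.
Otherwise, by \eqref{e:ville}, all levels $j_0,\dots,j_1$ succeed on $E$, apart
from an event of probability at most $C(y/x^2)^s$. When they all succeed,
$\theta\in\Theta_{j_1}$. The sets $\Theta_j$ decrease, so
$\tilde\theta_N\in\Theta_{j_1}$ as well. Thus
$c_*|\tilde\theta_N-\theta|\le\|p(\tilde\theta_N)-p(\theta)\|\le2^{1-j_1}$, as
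required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
By Lemmas \ref{l:big} and \ref{l:med}, for every $y\ge1$,
\[
\limsup_NR_N(\tilde\theta_N,x)\le Ce^{-cy}+C(y/x^2)^{\kappa/2}.
\]
Take $y$ to be a sufficiently large constant multiple of $\log x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:local}]
By convexity of the ball, $|T_N^\lambda-\tilde\theta_N|\le\lambda N^{-1/2}$.
Since $K_N\le N$, this gives (i). If $a\le1$, then $K_N\le N/\log N$ for large
$N$, which gives the bound in (iii). It remains to prove efficiency when
$\lambda_N\to\infty$.

Work under $P_0$ and on $S_N$. With probability tending to one,
$N\le Y_\nu\le2\rho N$. The vector $v=Y_\nu^{1/2}(\bar p_N-p(\theta_0))$ is
bounded in probability, by the bound on $V$ in the proof of Theorem \ref{t:eff}.
So is $Y_\nu^{1/2}(\tilde\theta_N-\theta_0)$. Indeed, neither $P_0$ nor
$\tilde\theta_N$ depends on $\alpha$, so we may apply Theorem \ref{t:upper} with
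a contamination level for which $a>1$.

Put $h=Y_\nu^{1/2}(\theta-\theta_0)$. A Taylor expansion gives, uniformly for
bounded $v$ and $h$,
\[
Y_\nu D(\bar p_N,\theta)=\sum_f\frac{(v-\dot ph)_f^2}{2p_f(\theta_0)}+o(1)
=\tfrac12(h-\Lambda v)^{\top}\mathcal I(h-\Lambda v)+\chi(v)+o(1),
\]
where $\chi(v)$ does not depend on $h$. By \eqref{e:quad} and (H1), we also have
$Y_\nu D(\bar p_N,\theta)\ge c(c_*|h|-\|v\|)_+^2$ on all of $\Theta$. In the
variable $h$, the localizing ball has radius at least $\lambda_N\to\infty$, and
its centre is bounded in probability.

The prior is continuous and positive. By dominated convergence, the posterior
mean of $h$ is $\Lambda v+o_{P_0}(1)$. The lower bound on $D$ keeps the modes
bounded in probability, and the locally uniform expansion then shows that they
too are $\Lambda v+o_{P_0}(1)$. This is \eqref{e:eff}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{t:mom}]
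For $L>x$, the maximal risk of any $T$ is at least $x^tR_N(T,x)$. If $t>\kappa$,
apply Theorem \ref{t:tail} and let $x\to\infty$. The maximal risk of
$\tilde\theta_N$ is at most $\int_0^Ltx^{t-1}R_N(\tilde\theta_N,x)\,dx$. If
$t<\kappa$, Theorem \ref{t:upper} and the reverse Fatou lemma bound its upper
limit uniformly in $L$.
\end{proof}

\end{document}
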